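# Marginal likelihoods of Dirichlet location-scale mixtures of normals and a Bayes factor for independence of location and scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** A location-scale mixture of normal densities can be given two independent Dirichlet process priors, for locations and for variances, or a single one for the pairs. We ask whether the data can choose between them. The true mixing distribution is supported on a rectangle $[-a,a]\times[v_1,v_2]$ with $v_1>0$, and the base measures have densities bounded below on a slightly larger one. Under the first prior, at every product mixing distribution, the cumulative Kullback–Leibler risk is at most $(1+o(1))(\ln n)^2/(8\mu)$, where $\mu$ is an explicit ratio of elliptic integrals. Under the second, at every mixing distribution, it is at most twice as much. At almost every truth of the respective kind, in the sense of prevalence, these bounds give the exact asymptotics of the marginal likelihood, and no method improves on them. If also the base measure for pairs has a bounded density and the one for locations has sub-Gaussian tails, the Bayes factor selects the correct prior at almost every truth of either kind, by a factor of at least $\exp\{c(\ln n)^2\}$.

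## 1. Introduction

Let $\phi_v$ be the normal density with mean zero and variance $v$. For a measure $H$ on $\mathbb R\times(0,\infty)$, put
$$f_H(x)=\int\phi_v(x-\theta)\,dH(\theta,v).$$
Under the prior $\pi_1$, $H=F\times G$, where $F$ and $G$ are independent Dirichlet processes with base measures $\alpha_1$ and $\gamma$. Under $\pi_2$, $H$ is a Dirichlet process with base measure $\alpha_2$.

Fix $a>0$ and $0<v_1<v_2$, and let $R=[-a,a]\times[v_1,v_2]$. Let $\mathcal F_2$ be the set of densities $f_H$ with $H$ a probability on $R$, and $\mathcal F_1$ the subset obtained from product measures on $R$. The observations $X_1,X_2,\dots$ are i.i.d. from $f_0\in\mathcal F_2$. Throughout we assume:

**(P)** For some $a'>a$ and $v_0\in(0,v_1)$, the finite measures $\alpha_1$, $\gamma$ and $\alpha_2$ dominate a positive multiple of Lebesgue measure on $[-a',a']$, $[v_0,v_2]$ and $R'=[-a',a']\times[v_0,v_2]$, respectively.

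Write $f^n=\prod_{i\le n}f(X_i)$. For $p=1,2$, define
$$m_{p,n}=\int f_H^n\,d\pi_p(H),\qquad Y_{p,n}=\ln\frac{f_0^n}{m_{p,n}},\qquad B_n=\frac{m_{1,n}}{m_{2,n}}.$$
If $\hat f_j$ is the Bayes density estimator based on $j$ observations, then $EY_{p,n}=\sum_{j<n}E\,\mathrm{KL}(f_0,\hat f_j)$ is its cumulative Kullback–Leibler risk.

Dirichlet mixtures go back to Lo (1984), and their rates at normal mixtures to Ghosal and van der Vaart (2001). Scricciolo (2001) compared $\pi_1$ and $\pi_2$ with variances allowed to approach zero. Her lower bounds on the prior mass of an $\varepsilon$-neighborhood of $f_0$ are $\exp\{-C\ln^2(1/\varepsilon)\}$ for $\pi_1$ and $\exp\{-C\ln^3(1/\varepsilon)\}$ for $\pi_2$. She attributes the slower rate under $\pi_2$ to the larger number of moments to be matched. This suggests two questions. How much does independence really save? Is the saving enough for the Bayes factor $B_n$ to detect it?

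The answers involve the modulus of the Grötzsch ring. The unit disc slit along $[0,\rho]$ is conformally equivalent to the annulus $1<|w|<e^{\mu(\rho)}$, where
$$\mu(\rho)=\frac\pi2\,\frac{\mathbf K(\sqrt{1-\rho^2})}{\mathbf K(\rho)}$$
and $\mathbf K$ is the complete elliptic integral of the first kind. The function $\mu(\cdot)$ is continuous and decreasing. Set $\rho=1-v_1/v_2$ and $\mu=\mu(\rho)$. We show that
$$Y_{p,n}\sim\frac{p}{8\mu}(\ln n)^2$$
at almost every $f_0\in\mathcal F_p$, in the sense of Definition 2.2, and that the upper bound holds at every $f_0\in\mathcal F_p$. Independence therefore saves exactly a factor of two. Under two further conditions on the base measures, $B_n$ is consistent at almost every truth of either class.

Optimal orders of risk for normal location mixtures have been found recently; see Chen and Wu (2026), Wang and Li (2026) and their references. Han, Shetty and Shkrob (2026) bound the entropy of scale mixtures by Chebyshev approximation. These results concern orders of magnitude and do not treat Dirichlet priors. Ghosal, Lember and van der Vaart (2008) prove consistency of Bayes factors under conditions that separate the rates or prior masses of the models. Hairault, Robert and Rousseau (2022) compare finite mixtures with a Dirichlet mixture.

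Here both alternatives are infinite mixtures and their complexities have the same order. Moreover, $\phi_v=\phi_{v-v_1}*\phi_{v_1}$, so every member of $\mathcal F_2$ is a product mixture once unbounded locations are allowed. With a normal $\alpha_1$, the supports of the priors thus do not separate the hypotheses, and the comparison depends on leading constants. We know of no earlier determination of these constants for the two priors, and of no earlier result on $B_n$.

Upper bounds rest on the following inequality.

**Theorem 1.1** [Barron (1987)]. *If $\mathrm{KL}(f_0,f_H)\le1/n$ for all $H\in S$, then $E\,(Y_{p,n}+\ln\pi_p(S))^+\le2$.*

This form follows from Jensen's inequality and the bound $E(\ln(f^n/f_0^n))^+\le1$. Lower bounds follow the argument of Rissanen (1986); see also Barron and Hengartner (1998). The use of conformal moduli in entropy calculations is classical (Erokhin, 1968).

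Section 2 treats the marginal likelihoods and Section 3 the Bayes factor. Auxiliary lemmas are proved in Appendix A.

## 2. Marginal likelihoods

In all proofs we rescale so that $v_2=1$, and write $r=1-v$ and $L=\ln(1/\varepsilon)$. Constants $c,C>0$ may change from line to line. For a signed measure $\nu$, put
$$\tilde\nu(z)=\int e^{\theta z-rz^2/2}\,d\nu,\qquad \hat\nu(t)=\int e^{i\theta t-vt^2/2}\,d\nu .$$
A measure $G$ on the variances is identified with $\delta_0\times G$. For a measure $F$ on the locations, $\tilde F(z)=\int e^{\theta z}dF$ and $\hat F(t)=\tilde F(it)$. Both transforms of $F\times G$ then factorize.

For an entire function $g=\sum g_jz^j$, let
$$\|g\|^2=\sum_j j!\,|g_j|^2=\frac1\pi\int_{\mathbb C}|g(z)|^2e^{-|z|^2}dA(z).\tag{2.1}$$
Then $|g(z)|\le\|g\|e^{|z|^2/2}$. For $\nu$ on $R'$, expansion in Hermite polynomials gives $\|\tilde\nu\|^2=\int f_\nu^2/\phi_1$. We also write $\|f_\nu\|$ for this norm, which dominates the $L_1$-norm.

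**Theorem 2.1.** *Let (P) hold and $p\in\{1,2\}$. For every $f_0\in\mathcal F_p$,*
$$E\left(\frac{Y_{p,n}}{(\ln n)^2}-\frac p{8\mu}\right)^+\to0 .$$

*Proof.* Let $f_0=f_{H_0}$. Lowering $v_2$ to the largest variance in the support of $H_0$ preserves (P) and can only increase $\mu(1-v_0/v_2)$. We may therefore assume that this variance is $v_2=1$. Fix $\lambda<\mu(1-v_0)$. Since $v_0$ can be raised towards $v_1$, any $\lambda<\mu$ is allowed.

We prove that, with prior probability at least $\exp\{-pL^2/(2\lambda)-o(L^2)\}$,
$$H\ge(1-2\varepsilon^2)H'\ \text{ for a probability }H'\text{ on }R'\text{ with }\|f_{H'}-f_0\|\le C\varepsilon.\tag{2.2}$$
By Lemma A.2, (2.2) implies $\mathrm{KL}(f_0,f_H)\le\varepsilon^{2-o(1)}$. The assertion then follows from Theorem 1.1, with $\varepsilon=n^{-1/2-\delta}$ and $\delta>0$ arbitrary.

*Step 1: the prior $\pi_2$.* The kernel solves the heat equation $\partial_v=\frac12\partial_\theta^2$. By Watson's (1973) mean value formula, any solution defined on the region concerned satisfies
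$$g(\theta,v)=\int g(\theta+y,v-s)\,d\kappa(y,s),$$
where the probability $\kappa$ has density proportional to $y^2/s^2$ on the convex set $\{0<s<s_0,\ y^2\le s\ln(s_0/s)\}$. Let $H_1$ be the law of $(\theta+y,v-s)$ under $H_0\times\kappa$. For small $s_0$, its support $\Omega$ lies in $R'$, and $f_{H_1}=f_0$.

Take $N=\lceil CL\rceil$ so large that truncating $e^{\theta z-rz^2/2}$ after the power $z^N$ changes it by at most $\varepsilon$ in norm, uniformly on $R'$. This is possible because the norms remain bounded when $z$ is dilated by a factor slightly above one. The retained coefficients span an $(N+1)$-dimensional space $\mathcal E\ni1$ of polynomials in $(\theta,v)$ of degree at most $N$.

Choose $N+1$ points of $\Omega$ maximizing the absolute interpolation determinant of $\mathcal E$, and call them Fekete points. Their Lagrange functions are bounded by one on $\Omega$. By Lemma A.3, there is $\eta=e^{-o(L)}$ such that
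$$P\mapsto\int P\,dH_1-\eta\sum_{x\text{ Fekete}}P(x)$$
is nonnegative on the elements of $\mathcal E$ that are nonnegative on $\Omega$. By separation and Carathéodory's theorem, this functional is a nonnegative combination of $N+1$ evaluations on $\Omega$. Hence $H_1$ agrees on $\mathcal E$ with a measure $\sum_{i\le K}w_i^0\delta_{x_i}$, where $K=2N+2$ and the Fekete points have weight at least $\eta$.

Let $h=\eta/(C_1N^3)$, with $C_1$ large, and let $y_i\in R'$ be any points with $|y_i-x_i|\le h$. By Lemma A.3, the functional
$$\Delta(P)=\sum_i(w_i^0+h)P(y_i)-\int P\,dH_1$$
satisfies $|\Delta(P)|\le CN^2h\sup_\Omega|P|$. By the same lemma, the displaced Fekete points have Lagrange functions $P_i$ with $\sup_\Omega|P_i|\le2(N+1)$. Subtract $\Delta(P_i)$, whose modulus is at most $\eta$, from their weights. This gives weights $w_i^*\ge h$ such that $\sum w_i^*\delta_{y_i}$ agrees with $H_1$ on $\mathcal E$. Writing $f_w$ for the mixture with atoms $y_i$ and weights $w$, we obtain $\|f_{w^*}-f_0\|\le2\varepsilon$.

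By Lemma A.1(ii), the simplex is covered by $\exp\{L^2/\lambda+o(L^2)\}$ sets, on each of which $f_w$ has diameter at most $2\varepsilon$. Let $A$ be one of largest volume, and take $w^1\in A$. The set $w^*+h(A-w^1)$ lies in the simplex, and on it $\|f_w-f_0\|\le4\varepsilon$. Since $K\ln(K/h)=o(L^2)$, its volume is at least $\exp\{-L^2/\lambda-o(L^2)\}$. Lemma A.6(i) now gives (2.2).

*Step 2: the locations under $\pi_1$.* Let $H_0=F_0\times G_0$. By (2.1), $\|z^j\tilde G_0\|\le C^{j+1}\sqrt{j!}$. Matching the first $J=\lceil CL/\ln L\rceil$ moments of $F_0$ therefore gives a probability $F'$ with $J+1$ atoms such that
$$\|(\tilde F'-\tilde F_0)\tilde G_0\|\le C\varepsilon .$$
The bound persists if each atom moves by $\varepsilon$ and the weights move by $\varepsilon$ in $\ell_1$. By Lemma A.6(i), $F\ge(1-\varepsilon^2)F'$ for such an $F'$ with probability at least $\varepsilon^{CJ}=e^{-o(L^2)}$.

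*Step 3: the variances under $\pi_1$.* Use the coordinate $u=\psi(r)\in[-1,1]$ of Lemma A.1. The support of $G_0$ is then bounded away from $u=1$.

Let $K=\lceil L/\lambda\rceil$, and let $A^0$ be the $K\times K$ Jacobi matrix of $G_0$. If $G_0$ has fewer than $K$ support points, complete the matrix with diagonal entries $-1$ and zeros. For the Chebyshev polynomials $T_j$,
$$\int T_j\,dG_0=\langle e_1,T_j(A^0)e_1\rangle,\qquad j<2K.$$
List the entries of a Jacobi matrix $A$ as $(s_1,\dots,s_{2K-1})=(a_1,b_1,a_2,\dots,a_K)$, where the $a_i$ are diagonal. Then $\langle e_1,T_j(A)e_1\rangle$ depends only on $s_1,\dots,s_j$.

Put $\delta_j=L^{-4}\min\{1,\varepsilon e^{\lambda j}\}$. Consider the box of matrices with
$$s_j-s_j^0\in[\delta_j,2\delta_j]\quad(j\text{ even}),\qquad s_j-s_j^0\in[4e^\lambda\delta_j,8e^\lambda\delta_j]\quad(j\text{ odd}).$$
Its volume is at least $\exp\{-L^2/(2\lambda)-o(L^2)\}$. The matrix $A-A^0$ is diagonally dominant, hence positive semidefinite, and has norm $O(L^{-4})$. So the spectral measure $G'=\sum w_i\delta_{u_i}$ of $A$ at $e_1$ is supported on $[-1,1]$.

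Let $A^{(j)}$ be $A$ with the entries after $s_j$ reset to those of $A^0$. For $j<2K$, $T_j$ is $Cj^2$-Lipschitz on an interval containing the spectra of $A^{(j)}$ and $A^0$. The same Lipschitz bound holds for symmetric matrices in Hilbert–Schmidt norm. Hence
$$\Big|\int T_j\,d(G'-G_0)\Big|\le Cj^2\|A^{(j)}-A^0\|_{\rm HS}\le Cj^{5/2}\delta_j ,$$
and Lemma A.1(i) gives $\|\tilde F'(\tilde G'-\tilde G_0)\|\le C\varepsilon$.

Jacobi matrices with all $b_i>0$ correspond bijectively to ordered atoms $u$ and positive weights $w$. By Dumitriu and Edelman (2002, Lemmas 2.7 and 2.9),
$$\prod_iw_i\prod_{i<j}(u_i-u_j)^2=\prod_ib_i^{2(K-i)},\qquad \frac{du\,dw}{\prod w_i}=2^{K-1}\frac{da\,db}{\prod b_i}.$$
The first identity gives $w_i\ge e^{-L^4}$ on the box. Since $b_i\le1$, the second shows that the box has $du\,dw/\prod w_i$-measure at least its volume.

Represent $G$ by a gamma process, as in Lemma A.6. Let $Z$ count the $K$-tuples of its points such that:

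- their total weight lies in $[1,2]$;
- after normalization, they form a measure $G'$ from the box;
- all the other points have total weight at most $\varepsilon^2$.

The Mecke formula gives
$$EZ\ge C^{-K}\varepsilon^{2|\gamma|}\int_{\rm box}\frac{du\,dw}{\prod w_i}\ge\exp\{-L^2/(2\lambda)-o(L^2)\},$$
where $|\gamma|$ is the total mass of $\gamma$. Also $Z\le N^K$, where $N$ counts the points of weight at least $e^{-L^4}$ and is Poisson with mean $O(L^4)$. Hölder's inequality with exponent $q=\lceil L\rceil$ yields
$$EZ\le(CL^4)^K\,P(Z>0)^{1-1/q}.$$
Thus $P(Z>0)\ge\exp\{-L^2/(2\lambda)-o(L^2)\}$. On this event $G\ge(1-\varepsilon^2)G'$. Independence of $F$ and $G$ gives (2.2). □

Matching lower bounds are stated outside a negligible set of truths. We use prevalence (Hunt, Sauer and Yorke, 1992; Anderson and Zame, 2001), with an explicit random perturbation built on Leja points in the manner of Bagby (1969).

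Put $r_0=0$. For $j\ge1$, let $r_j$ maximize over $[0,\rho]$ the modulus of
$$\mathcal B_j(r)=\prod_{l<j}\frac{r-r_l}{1-rr_l}.$$
Let $W$ be the law of the distribution $G$ that gives mass $\xi_j$ to the variance $v_2(1-r_j)$, $j\ge1$, and the remaining mass to $v_2$. Here the $\xi_j$ are independent and uniform on $[0,1/(j(j+1))]$.

**Definition 2.2.** A property holds at *almost every* $f_0\in\mathcal F_p$ if it holds at $f_{H_0}$ with probability one, where $G,G'$ are independent with law $W$ and
$$H_0=F_*\times\big((1-\eta)G_*+\eta G\big)\qquad(p=1),$$
$$H_0=(1-\eta)H_*+\tfrac\eta2\big(\delta_0\times G+\delta_a\times G'\big)\qquad(p=2).$$
This is required for every $\eta\in(0,1]$ and all probabilities $F_*$, $G_*$, $H_*$ on $[-a,a]$, $[v_1,v_2]$, $R$, respectively.

Such a property holds on a set that is dense in total variation, and countably many such properties hold simultaneously.

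**Theorem 2.3.** *Let $q_n\ge0$ be functions on $\mathbb R^n$ with $\int q_n\le1$. They may depend on $\eta,F_*,G_*,H_*$, but not on $G,G'$. At almost every $f_0\in\mathcal F_p$, almost surely,*
$$\liminf_n\frac{\ln\big(f_0^n/q_n(X_1,\dots,X_n)\big)}{(\ln n)^2}\ge\frac p{8\mu}.$$

*Proof.* Let $\mathbb W$ be the law of $f_0$ in Definition 2.2. We first show that
$$\sup_g\mathbb W(\|f_0-g\|\le\varepsilon)\le\exp\{-pL^2/(2\mu)+o(L^2)\}.\tag{2.3}$$
For $p=1$, Lemma A.4(i) with $M=\tilde F_*$ confines $\tilde G$ to a set of diameter $\varepsilon^{1-o(1)}$, and Lemma A.5 applies.

For $p=2$, the odd part of $\tilde H_0$ is a fixed function plus $\frac\eta2\sinh(az)\tilde G'(z)$. Multiplication by $z$ does not decrease the norm. Lemma A.4(i) with $M=\sinh(az)/(az)$ therefore confines $\tilde G'$ to a set of diameter $\varepsilon^{1-o(1)}$. Given $G'$, the function $\tilde G$ is confined to a set of diameter $C\varepsilon$. Two applications of Lemma A.5 give (2.3).

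Next, let $\check f_n$ maximize the likelihood over an $n^{-3}$-net of $\mathcal F_2$ with $e^{O(\ln^2n)}$ elements, which exists by Lemma A.1(ii). Replacing $f_0$ by a nearest element of the net changes the law of the sample by at most $n^{-2}$ in total variation. Under that element, a competitor at Hellinger distance $d$ has at least as large a likelihood with probability at most $e^{-nd^2/2}$. By Lemma A.2, for $\varepsilon=n^{-1/2+\delta}$ with $\delta>0$ small,
$$\sup_{f_0\in\mathcal F_2}P_{f_0}(\|\check f_n-f_0\|>\varepsilon)\le Cn^{-2}.$$

Finally, Fubini's theorem gives
$$\int P_{f_0}\big(f_0^n\le e^tq_n,\ \|\check f_n-f_0\|\le\varepsilon\big)\,d\mathbb W(f_0)\le e^t\sup_g\mathbb W(\|f_0-g\|\le\varepsilon).$$
For $t=(1-\delta)pL^2/(2\mu)$, the right side is summable in $n$ by (2.3). Apply the Borel–Cantelli lemma and let $\delta\downarrow0$. □

The negative part of $\ln(f_0^n/q_n)$ has mean at most one. The two theorems therefore give the following.

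**Corollary 2.4.** *Under (P), at almost every $f_0\in\mathcal F_p$, $Y_{p,n}/(\ln n)^2\to p/(8\mu)$ in mean. Any given sequence of density estimators has cumulative Kullback–Leibler risk at least $(1-o(1))\,p(\ln n)^2/(8\mu)$ at almost every $f_0\in\mathcal F_p$.*

Each Dirichlet prior thus attains the best constant for its class, without tail conditions and without being tuned to $R$.

## 3. The Bayes factor for independence

Corollary 2.4 does not decide the behavior of $B_n$. It describes $\pi_2$ at almost every point of $\mathcal F_2$, which says nothing about the thin subset $\mathcal F_1$. Nor does it exclude that $\pi_1$ does equally well on $\mathcal F_2$ by using unbounded locations.

**Theorem 3.1.** *Let (P) hold.*

*(i) Suppose that $\alpha_2$ has a bounded Lebesgue density. There is $c>0$ such that, at almost every $f_0\in\mathcal F_1$, with probability tending to one,*
$$c\le\frac{\ln B_n}{(\ln n)^2}\le\frac1{8\mu}+o(1).$$

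*(ii) Suppose that $\alpha_1(|\theta|>t)\le Ce^{-bt^2}$ for all $t>0$ and some $b>0$. There is $c>0$ such that, at almost every $f_0\in\mathcal F_2$, with probability tending to one,*
$$\ln B_n\le-c(\ln n)^2 .$$

All the conditions hold if $\alpha_1$ is normal, $\gamma$ is inverse gamma, and $\alpha_2$ is their product or is normal–inverse-gamma.

*Proof.* The upper bound in (i) follows from Theorem 2.1 and Corollary 2.4. For the other bounds, put
$$\ell=\ln n,\qquad\varepsilon=n^{-1/4},\qquad b_n=4\sqrt\ell,\qquad Q_n=[-b_n,b_n]\times(0,b_n^2],$$
and $|g|_n=\sup_{1\le t\le\sqrt\ell}|g(t)|$. Let $k=\lfloor\beta\ell\rfloor$, where $\beta>0$ is a small constant chosen below.

*Step 1: reduction to a prior probability.* Call $H$ *compatible* if $|\hat H-\hat H_0|_n\le\varepsilon$ and $H(Q_n^c)\le\varepsilon$.

Consider the event that $\max_i|X_i|\le b_n$ and the empirical characteristic function is within $\varepsilon/2$ of $\hat H_0$ in $|\cdot|_n$. Under $f_0$ its probability tends to one, because the latter distance has mean $O(\sqrt{\ell/n})$. Under an incompatible $H$ its probability is at most $4e^{-c\sqrt n}$. Indeed, either Hoeffding's inequality applies at a single $t$, or $P_{f_H}(|X_1|>b_n)\ge\varepsilon/4$. By Fubini's theorem and Markov's inequality, incompatible measures contribute at most $e^{-n^{1/3}}f_0^n$ to either marginal likelihood, with probability tending to one.

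Let the truth be as in Definition 2.2 for the class $\mathcal F_p$, and let $p'=3-p$. It suffices to find sets $\mathcal N_n$, not depending on $G,G'$, such that:

(a) for almost all $G,G'$ and all large $n$, $\mathcal N_n$ contains every compatible $H$ (every compatible product measure, if $p'=1$);

(b) $\pi_{p'}(\mathcal N_n)\le e^{-c\ell^2}$.

Indeed, Theorem 2.3 applied to $q_n=e^{c\ell^2}\int_{\mathcal N_n}f_H^n\,d\pi_{p'}$ then gives
$$Y_{p',n}\ge\Big(\frac p{8\mu}+\frac c2\Big)\ell^2$$
with probability tending to one, while Theorem 2.1 bounds $Y_{p,n}$ from above.

For (a) we use a consequence of Lemmas A.4(ii) and A.5, taken with $\Lambda=\ell/70$. There is $c_0>0$ such that, for large $n$,
$$\sup_gW\big(|M\hat G-g|_n\le n^{-1/65}\big)\le e^{-c_0\ell^2}\tag{3.1}$$
for every entire $M$ with $|M(0)|\ge\min\{1,a/2\}$ and $|M(t)|\le e^{2b_n(1+|t|)}$.

For (b) we represent a Dirichlet process as $\Gamma/\tau$, as in Lemma A.6(ii). Since $\tau$ is independent of $\Gamma/\tau$, we may intersect all events with $\{1\le\tau\le2\}$ at the cost of a constant factor.

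*Step 2: the sets for (i).* For $x=(\theta,v)$, put
$$\chi_x(t)=e^{i\theta t-vt^2/2}\hat F_*(-t),\qquad u_x=\operatorname{Im}\chi_x .$$
The function $\int\chi_x\,dH_0$ is real, because $H_0$ is a product. The proof rests on the identity
$$\partial_\theta u_x=t\operatorname{Re}\chi_x.\tag{3.2}$$
It will show that a mixture whose real part needs many atoms is unlikely to have a small imaginary part.

Let $\delta=n^{-1/20}$. Let $\mathcal S_n$ consist of the functions $\operatorname{Re}\int\chi_x\,dH'$, where $H'$ is a subprobability on $Q_n$ with at most $3k+1$ atoms. Define $\mathcal N_n$ by
$$H(Q_n^c)\le\varepsilon,\qquad\Big|\int u_x\,dH\Big|_n\le\varepsilon,\qquad\operatorname{dist}\Big(\operatorname{Re}\int\chi_x\,dH,\ \mathcal S_n\Big)>\delta^{1/3},$$
with distances taken in $|\cdot|_n$.

Discretizing atoms and weights covers $\mathcal S_n$ by $n^{Ck}$ balls of radius $\delta^{1/3}$, with $C$ absolute. Apply (3.1) with $M(t)=\hat F_*(t)\hat F_*(-t)$. The $W$-probability that $\int\chi_x\,dH_0$ lies within $2\delta^{1/3}$ of $\mathcal S_n$ is at most $e^{(C\beta-c_0)\ell^2}$. For small $\beta$, the Borel–Cantelli lemma gives (a).

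*Step 3: the prior probability for (i).* Let $(s_i,x_i)$, $i\le N$, be the points of $\Gamma$ with $s_i>\delta$ and $x_i\in Q_n$. They are independent of the other points. Given $N$, all the $s_i$ and $x_i$ are independent, the $s_i$ have density at most $C/\delta$, and the $x_i$ have a bounded density. Outside an event of probability $e^{-c\ell^3}$, we have $N\le\ell^3$, and the weights not exceeding $\delta$ sum to at most $\delta^{1/2}$.

Select indices successively, each time requiring that $u_{x_i}$ be at distance more than $\delta^3$ from the span of those already selected. Stop when $k$ indices are selected or none is available. The selected set $I$ does not depend on the weights.

Suppose first that $I=\{i_1,\dots,i_k\}$. By the Hahn–Banach theorem there are linear functionals of norm one such that the $j$th vanishes on $u_{x_{i_1}},\dots,u_{x_{i_{j-1}}}$ and exceeds $\delta^3$ on $u_{x_{i_j}}$. Condition on everything except the weights indexed by $I$. The inequality $|\int u_x\,d\Gamma|_n\le2\varepsilon$ confines $s_{i_k},s_{i_{k-1}},\dots,s_{i_1}$, in turn, to intervals of length $4\varepsilon/\delta^3$. Since $\varepsilon=\delta^5$, its probability is at most $(C\delta)^k$.

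Suppose now that $|I|<k$. Then every $u_{x_i}$ is within $\delta^3$ of $V=\operatorname{span}\{u_{x_i}:i\in I\}$. Call $x\in Q_n$ *steep* if
$$\operatorname{dist}(u_x,V)\le\delta^3,\qquad\operatorname{dist}(\partial_\theta u_x,V)>\delta .$$
We have $|\partial_\theta^2u_x|_n\le\ell$. If two steep points have the same $v$ and their locations differ by $d\le\delta/\ell$, Taylor's formula gives
$$2\delta^3\ge\delta d-\ell d^2/2\ge\delta d/2,$$
so $d\le4\delta^2$. For fixed $V$, the steep set therefore has area at most $C\ell^{5/2}\delta$, and probability at most $\delta^{1/2}$.

Take a union bound over the possible sets $I$, conditioning each time only on $N$ and the $x_i$ with $i\in I$. The probability that $|I|<k$ and at least $k$ of the other $x_i$ are steep is at most
$$(\ell^3+1)^{2k}\delta^{k/2}\le e^{-c\ell^2}.$$

In the remaining case, adjoin to $V$ the functions $\partial_\theta u_{x_i}$ for which $i\in I$ or $x_i$ is steep. The resulting space $V'$ has dimension at most $3k$. By (3.2) and $t\ge1$, every $\operatorname{Re}\chi_{x_i}$ is within $\delta$ of $V'/t$. Apply Carathéodory's theorem to these approximants. If $H(Q_n^c)\le\varepsilon$, it shows that
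$$\operatorname{dist}\Big(\operatorname{Re}\int\chi_x\,dH,\ \mathcal S_n\Big)\le2\delta+\delta^{1/2}+\varepsilon<\delta^{1/3}.$$
So $H\notin\mathcal N_n$. This proves (b), and hence (i).

*Step 4: proof of (ii).* Let $\mathcal S_n'$ be the set of probabilities on $[-b_n,b_n]$ with at most $2k$ atoms. Let $\mathcal N_n$ consist of the product measures whose location factor $F$ satisfies
$$F(|\theta|>b_n)\le\varepsilon,\qquad|\hat F-\hat F'|_n>5\varepsilon\quad\text{for all }F'\in\mathcal S_n'.$$

If a compatible product measure has location factor $F$, then $|\operatorname{Im}(\hat H_0(t)\hat F(-t))|_n\le\varepsilon$. If it is not in $\mathcal N_n$, then
$$|\operatorname{Im}(\hat H_0(t)\hat F'(-t))|_n\le7\varepsilon\tag{3.3}$$
for some $F'$ in a fixed $\varepsilon$-net of $\mathcal S_n'$ with $n^{Ck}$ elements. Up to a term not involving $G,G'$, the function in (3.3) is
$$\tfrac\eta2\,t\,\big(M_0\hat G+M_a\hat G'\big),\qquad M_y(t)=\int\frac{\sin((y-\theta)t)}t\,dF'(\theta).$$
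Since $M_a(0)-M_0(0)=a$, one of the two multipliers satisfies the conditions of (3.1). Condition on the measure that accompanies the other multiplier. Then (3.3) has probability at most $e^{-c_0\ell^2}$. For small $\beta$, a union bound and the Borel–Cantelli lemma give (a).

For (b), choose $\zeta\in(0,1)$ so small that $2(\zeta\ell)^k/k!\le\varepsilon$ for large $n$. The number of points of $\Gamma$ with weight above $\varepsilon^2$ and $|\theta|>\zeta\sqrt\ell$ is Poisson with mean at most $C\ell n^{-b\zeta^2}$. Outside an event of probability $e^{-c\ell^2}$, there are fewer than $k$ of them, and the weights below $\varepsilon^2$ sum to at most $\varepsilon$.

Suppose also that $F(|\theta|>b_n)\le\varepsilon$. Move these small atoms, and all atoms outside $[-b_n,b_n]$, to the origin. This changes $\hat F$ by at most $4\varepsilon$. Then replace the part on $[-\zeta\sqrt\ell,\zeta\sqrt\ell]$ by a measure on that interval with $k$ atoms and the same moments of orders $0,\dots,k-1$. By Taylor's formula, this changes $\hat F$ by at most $\varepsilon$ in $|\cdot|_n$. The result belongs to $\mathcal S_n'$, which proves (b). □

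Some limitations should be noted. The results concern marginal likelihoods and cumulative risks at a fixed truth, and do not give exact posterior contraction rates. The lower bounds and the consistency of $B_n$ hold at almost every truth only; in particular, they make no claim about finite mixtures. The sharp constants in Theorem 3.1 are not determined.

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $\rho'=1-v_0$ and $\lambda<\mu(\rho')$.*

*(i) There is an increasing analytic diffeomorphism $\psi:[0,\rho']\to[-1,1]$ such that, for probabilities $F$ on $[-a',a']$ and $G,G'$ on $[v_0,1]$,*
$$\|\tilde F(\tilde G-\tilde G')\|\le C\sum_je^{-\lambda j}\Big|\int T_j(\psi(r))\,d(G-G')\Big|.$$

*(ii) The $\varepsilon$-covering number in $\|\cdot\|$ of the mixtures over $R'$ is at most $\exp\{L^2/\lambda+o(L^2)\}$.*

*Proof.* Let $w$ map the disc slit along $[0,\rho']$ onto its annulus, symmetrically about the real axis and with $w(0)=-1$. The function $\psi=(w+1/w)/2$ extends across the slit. It maps the disc conformally onto the ellipse with foci $\pm1$ and sum of semiaxes $e^{\mu(\rho')}$.

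Take $\lambda<\lambda'<\mu(\rho')$. Bernstein's bound for Chebyshev coefficients gives, for some $\varrho<1$,
$$e^{-rz^2/2}=\sum_jT_j(\psi(r))c_j(z),\qquad|c_j(z)|\le2e^{-\lambda'j}e^{\varrho|z|^2/2}.$$
Together with (2.1), this proves (i).

For (ii), expand $e^{\theta z}$ into even and odd powers and use $z^{2l}e^{-rz^2/2}=(-2\partial_r)^le^{-rz^2/2}$. Then
$$e^{\theta z-rz^2/2}=\sum_j(A_j+zD_j)\,c_j(z),\qquad A_j=\sum_l\frac{(-2\theta^2)^l}{(2l)!}\,\partial_r^l(T_j\circ\psi)(r).$$
The formula for $D_j$ has an extra factor $\theta/(2l+1)$ in the sum. For small $s>0$, Cauchy's estimate bounds the derivative by $l!\,s^{-l}e^{(\lambda'-\lambda)j}$. Hence $|A_j|+|D_j|\le Ce^{(\lambda'-\lambda)j}$, and the same holds for their integrals against any probability on $R'$.

The terms with $j>K=\lceil CL\rceil$ are negligible. Discretize the other coefficients with mesh $c\varepsilon e^{\lambda'j}/K$. This gives a cover of cardinality at most
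$$\prod_{j\le K}(1+CKe^{L-\lambda j})^2=\exp\{L^2/\lambda+O(L\ln L)\}.\qquad\square$$

**Lemma A.2.** *Let $f,f_0$ be mixtures over $R'$. If their Hellinger distance is at most $\varepsilon$, then $\|f-f_0\|\le\varepsilon^{1-o(1)}$, uniformly. If $f_0$ is fixed and its mixing distribution has a support point with $v=1$, then $\|f-f_0\|\le C\varepsilon$ implies $\mathrm{KL}(f_0,f)\le\varepsilon^{2-o(1)}$.*

*Proof.* Both densities lie between $ce^{-Cx^2}$ and $Ce^{C|x|}\phi_1(x)$. Therefore
$$\frac{(f-f_0)^2}{\phi_1}\le Ce^{C|x|}(\sqrt f-\sqrt{f_0})^2,\qquad\mathrm{KL}(f_0,f)\le C\int(1+x^2)(\sqrt f-\sqrt{f_0})^2.$$
For a large constant $C'$, the region $|x|>C'\sqrt L$ contributes at most $\varepsilon^2$ to either integral. This proves the first claim. For the second, $f_0\ge c_\delta e^{-\delta x^2}\phi_1$ for every $\delta>0$. On the remaining region this gives $(\sqrt f-\sqrt{f_0})^2\le e^{o(L)}(f-f_0)^2/\phi_1$. □

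**Lemma A.3.** *Let $H_1$ and $\Omega$ be as in the proof of Theorem 2.1. For polynomials $P$ of degree at most $N$,*
$$\sup_\Omega|P|\le e^{o(N)}\int|P|\,dH_1.$$
*Within distance $N^{-2}$ of $\Omega$, $|P|+N^{-2}|\nabla P|\le C\sup_\Omega|P|$.*

*Proof.* The set $\Omega$ is the union of the translates $x+\mathcal K$, $x\in\operatorname{supp}H_0$, of a convex body $\mathcal K$. Markov's inequality for convex bodies (Wilhelmsen, 1974) states that $\sup_{\mathcal K}|\nabla P|\le CN^2\sup_{\mathcal K}|P|$. Chebyshev's growth bound, applied on rays from an interior point, gives $|P|\le e^{CN\sqrt h}\sup_{\mathcal K}|P|$ within distance $h$ of $\mathcal K$. These two facts prove the second assertion.

Regard $\kappa$ as a measure on $\mathcal K$. A ball of small radius $t$ centered in $\mathcal K$ has $\kappa$-measure at least $ct^4$. Markov's inequality thus gives $\sup_{\mathcal K}|P|\le CN^8\int|P|\,d\kappa$. Consequently, for $|x-x'|\le h$,
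$$\sup_{x+\mathcal K}|P|\le CN^8e^{CN\sqrt h}\int|P(x'+\cdot)|\,d\kappa .$$
Integrate over $x'$ with respect to $H_0$. By compactness, the $h$-balls centered in its support have mass at least some $c(h)>0$. Since $h$ is arbitrary, the first assertion follows. □

**Lemma A.4.** *Let $\nu$ be a difference of two probabilities on $[v_1,1]$, and let $M$ be entire.*

*(i) If $M(0)=1$, $|M(z)|\le e^{a|z|}$ and $\|M\tilde\nu\|\le\varepsilon$, then $\|\tilde\nu\|\le\varepsilon^{1-o(1)}$, uniformly.*

*(ii) Given $c_1,C_1>0$, there is $c_2>0$ such that the following holds for large $\Lambda$. If $|M(0)|\ge c_1$, $|M(t)|\le e^{C_1\sqrt\Lambda(1+|t|)}$ on $\mathbb C$, and $|M\hat\nu|\le e^{-\Lambda}$ on $[1,\sqrt\Lambda]$, then $\|\tilde\nu\|\le e^{-c_2\Lambda}$.*

*Proof.* Suppose that $\ln|M|\le U$ on the disc $D(0,\varrho)$, where $U\ge0$. The function $U-\ln|M|$ is nonnegative and superharmonic there. Hence, for $D(z,s)\subset D(0,\varrho)$,
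$$\frac1{\pi s^2}\int_{D(z,s)}(-\ln|M|)\,dA\le\frac{\varrho^2}{s^2}\big(U-\ln|M(0)|\big).\tag{A.1}$$
Also $|\tilde\nu(z)|\le2e^{\rho|z|^2/2}$, so the region $|z|>T$ contributes at most $Ce^{-(1-\rho)T^2}$ to $\|\tilde\nu\|^2$.

(i) Take $T=C\sqrt L$ with $C$ large, $\varrho=2T$ and $s=L^{2/5}$. For $|z|\le T$, subharmonicity of $\ln|\tilde\nu|$ and (A.1) give
$$\ln|\tilde\nu(z)|\le-L+\frac{|z|^2}2+\frac{s^2}4+\frac{a\varrho^3}{s^2}=-L+\frac{|z|^2}2+o(L).$$
Insert this in (2.1).

(ii) Take $T=\sigma\sqrt\Lambda$ with $\sigma>0$ small. On $|t|\le4T$, both $|M|$ and $|M\hat\nu|$ are at most $e^{C\sigma\Lambda}$. Apply the two-constants theorem in this disc, slit along $[T/2,T]$. It gives $|M\hat\nu|\le e^{-\omega\Lambda+C\sigma\Lambda}$ on $|t|\le2T$, where $\omega>0$ is absolute by scale invariance.

By (A.1) with $\varrho=2T$ and $s=T$, we get $|\hat\nu|\le e^{-\omega\Lambda/2}$ on $|t|\le T$, if $\sigma$ is small enough. Since $\tilde\nu(z)=e^{-z^2/2}\hat\nu(iz)$,
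$$\|\tilde\nu\|^2\le T^2e^{-\omega\Lambda}+Ce^{-(1-\rho)\sigma^2\Lambda}.\qquad\square$$

**Lemma A.5.** *A set of measures $G$ on which $\tilde G$ has diameter at most $\varepsilon$ has $W$-probability at most $\exp\{-L^2/(2\mu)+O(L\ln L)\}$.*

*Proof.* Transplant $\mathcal B_j$ to the annulus $1<|w|<e^\mu$. It has no zeros there, has modulus one on the outer circle, and has winding number $j$. The mean of $\ln|\mathcal B_j|$ over $|w|=e^s$ is therefore $j(s-\mu)$. Letting $s\downarrow0$ shows that $|\mathcal B_j(r_j)|\ge e^{-\mu j}$.

Let $\nu$ be a difference of two measures in the set, and put $\nu_l=\int r^l\,d\nu$. Then $|\nu_l|\le2\rho^l$ and
$$\varepsilon^2\ge\|\tilde\nu\|^2=\sum_l\binom{2l}l4^{-l}\nu_l^2\ge\sum_l\frac{\nu_l^2}{2l+1}.$$
Hence $\sum\nu_l^2\le CL\varepsilon^2$. The Taylor coefficients of $\mathcal B_j$ have unit $\ell_2$-norm, so $|\int\mathcal B_j\,d\nu|\le C\sqrt L\,\varepsilon$.

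Now $\int\mathcal B_j\,dG=\sum_{l\ge j}\xi_l\mathcal B_j(r_l)$. Given $\xi_{j+1},\xi_{j+2},\dots$, this confines $\xi_j$ to an interval of probability at most $Cj^2\sqrt L\,e^{\mu j-L}$. Multiply these bounds over $1\le j\le L/\mu$. □

**Lemma A.6.** *Let $H$ be a Dirichlet process with base measure $\alpha$ of total mass $|\alpha|$.*

*(i) Let $U_1,\dots,U_K$ be Borel sets, and let $A_y$ be subsets of the simplex depending measurably on $y\in\prod U_i$. For $\varepsilon\le1/2$, the probability that $H\ge(1-\varepsilon^2)\sum w_i\delta_{y_i}$ for some $y$ and some $w\in A_y$ is at least*
$$C^{-K}\varepsilon^{2|\alpha|}\prod_i\alpha(U_i)\,\inf_y\operatorname{vol}(A_y).$$

*(ii) One can write $H=\Gamma/\tau$, where $\Gamma=\sum s_i\delta_{x_i}$, the $(s_i,x_i)$ form a Poisson process with intensity $s^{-1}e^{-s}ds\,d\alpha(x)$, and $\tau=\sum s_i$ is gamma distributed and independent of $H$. The weights not exceeding $\delta$ have sum above $\delta^{1/2}$ with probability at most $Ce^{-\delta^{-1/2}}$.*

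*Proof.* The first $K$ stick-breaking weights $p_1,\dots,p_K$ are independent of the atoms. Their density is at least $|\alpha|^K(1-\sum p_i)^{|\alpha|-1}$. Substitute $p_i=(1-s)w_i$ and integrate over $s\le\varepsilon^2$ to obtain (i).

The representation in (ii) is that of Ferguson (1973). If $S$ is the sum in question, then
$$Ee^{S/\delta}\le\exp\Big\{|\alpha|\int_0^1\frac{e^u-1}u\,du\Big\},$$
and Markov's inequality applies. □
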